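# Infinitely Many-armed Rotting Bandits with an Unknown Optimal Mean: The Achievable Regret Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinitely many-armed bandits in which an adaptive adversary lowers the mean of the pulled arm. The adversary has a budget on either the total decrease (slow rotting, $V_T$) or the number of decreases (abrupt rotting, $S_T$). Existing algorithms for this problem are given the optimal mean reward. We remove this assumption and determine which functions of the unknown budget can be the regret of a single policy, up to logarithmic factors and for every reservoir exponent $\beta>0$. The answer is one explicit inequality, and one algorithm attains every function that satisfies it.

The two kinds of rotting behave differently. For $\beta=1$, regret $\tilde O(V_T^{1/3}T^{2/3}+T^{4/5})$ is attainable for all $V_T$ at once, and the exponent $4/5$ is optimal. In contrast, no policy attains $\tilde O(\sqrt{S_TT}+T^{1-\epsilon})$ for all $S_T$, for any $\epsilon>0$. This failure under abrupt rotting occurs exactly when $\beta>1/2$.

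## 1 Introduction

In a rested rotting bandit, an arm loses value as it is played, as a recommended item does when users tire of it [9, 12]. When the catalogue is too large to explore, it is natural to draw arms from a reservoir [2, 14, 1]. The standard assumption is that a new arm is within $y$ of the optimal mean $\mu^*$ with probability of order $y^\beta$.

Kim, Vojnović and Yun combined the two models [6]. In [7] they introduced the slow and abrupt rotting budgets and obtained regret bounds for a known budget, tight for $\beta\ge1$. They asked whether the budget must be known. Suk and Kim [13] showed that it need not be, for rewards in $[0,1]$.

All three papers take $\mu^*=1$ and give this value to the agent. The algorithms of [6, 7] compare each arm with a threshold just below $1$. The algorithm of [13] restarts when the observed shortfall from $1$ becomes large. An agent that knows $\mu^*$ can measure its own regret. A recommender, however, does not know the best click rate that an item could have, and the stationary theory does not require this knowledge [14].

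Without $\mu^*$, rotting can be concealed. The adversary can lower the best arms before the agent recognizes them, so that the reservoir resembles a stationary one with a smaller optimum. Two features of the model limit this. The first pull of an arm is never rotted, and means only decrease. Hence many small decreases add up and can be detected together, even if none can be detected alone. We determine how much can be concealed, and show that this quantity governs the regret.

Polynomial costs of adaptation are known in other bandit problems. For continuum-armed bandits of unknown smoothness, Locatelli and Carpentier [10] proved such a cost and showed that knowing the maximum removes it. Hadiji [5] described the admissible rates through a functional inequality, and our formulation follows his. Related costs arise for finitely many nonstationary arms [11, 15]. In those problems the agent overlooks a good action that it rarely plays. Here it plays the good arms, and they are altered before it can tell.

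**Table 1.** Optimal regret when $\mu^*$ is unknown, up to logarithmic factors. The rate $R^*$ is that of [7]; see (1). The additive exponents cannot be lowered. "Impossible" means that $R^*+T^{1-\epsilon}$ is unattainable for every $\epsilon>0$.

| Type | Known budget | Unknown budget, $\beta\le\frac12$ | Unknown budget, $\frac12<\beta<1$ | Unknown budget, $\beta\ge1$ |
|---|---|---|---|---|
| Slow ($V_T$) | $R^*$ | $R^*+T^{\frac{2\beta+2}{\beta+4}}$ | $R^*+T^{\frac{2\beta+2}{\beta+4}}$ | $R^*+T^{\frac{2\beta+2}{2\beta+3}}$ |
| Abrupt ($S_T$) | $R^*$ | $R^*+T^{\frac{2\beta+2}{\beta+4}}$ | impossible | impossible |

**Summary of Contributions.**

- We characterize all achievable regret profiles, for both kinds of rotting and all $\beta>0$ (Theorem 4.2).
- We give an algorithm that takes a target profile as input and measures the aggregate rotting of its arms. With a suitable input, it matches any given policy at all budgets simultaneously.
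- We prove a matching lower bound under Gaussian noise.
- We derive the full Pareto frontier for slow rotting and the transition at $\beta=1/2$ for abrupt rotting.

## 2 Problem Statement

At each time $t\in[T]$ the agent pulls an arm $a_t$, either a new one or one pulled before. It observes $r_t=\mu_t(a_t)+\eta_t$, where $\eta_t$ is centered and $1$-sub-Gaussian given the past and the current means. The initial mean $\mu_1(a)\in[0,\mu^*]$ of a new arm is drawn from a fixed reservoir, independently of the past. Here $\mu^*\le1$. Write $\Delta(a)=\mu^*-\mu_1(a)$, and fix constants $\beta>0$ and $\kappa\ge5\cdot2^\beta$.

**Assumption 2.1 (Reservoir).** For all $y\in(0,1]$, we have $y^\beta/\kappa\le\mathbb P(\Delta(a)\le y)\le\kappa y^\beta$.

**Assumption 2.2 (Adaptive Adversary).** After time $t$, the mean of $a_t$ decreases by $\rho_t\in[0,\mu_t(a_t)]$ and the other means are unchanged. The adversary may randomize. It sees the means and the history up to and including $r_t$, but not the agent's future coin tosses. Almost surely, $\sum_{t<T}\rho_t^{\,p}\le W$.

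Here $p\in\{0,1\}$, $0^0=0$ and $W\in[0,T]$. Slow rotting is $p=1$ with $W=V_T$. Abrupt rotting is $p=0$ with $W=S_T-1$. The agent knows $T$, $\beta$ and $p$. It does not know $\mu^*$, the reservoir or $W$.

The regret of a policy $\pi$ is $R^\pi(T)=\sum_{t\le T}(\mu^*-\mu_t(a_t))$. Its **profile** $M^\pi(W)$ is the supremum of $\mathbb E[R^\pi(T)]$ over all environments with budget $W$. The profile is nondecreasing in $W$.

Put $\bar\beta=\max\{\beta,1\}$ and $\gamma=\bar\beta-\beta$. The rates obtained in [7] with $\mu^*$ and $W$ known are

$$R^*(W)=\max\{R_0,K_W\},\qquad R_0=T^{\frac{\bar\beta}{\bar\beta+1}},\qquad K_W=T\,(W/T)^{\frac1{\bar\beta+p+1}}.\tag{1}$$

The symbols $\tilde O$ and $\tilde\Omega$ hide constants and powers of $\log T$, uniformly in the budgets.

**Definition 2.3 (Hidden Gap).** Let $K\ge1$ and $0\le U\le W$. A pair $0<\delta\le x\le1$ is *$(K,U,W)$-hidden* if

$$Kx^{1-\beta}\delta^{\beta+p}\le W,\tag{2}$$

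$$Kx^{1-\beta}\delta^{\beta+1}\le Ux^{1-p}+\sqrt{Kx^3}.\tag{3}$$

Let $H(K,U,W)$ be the supremum of $\delta$ over hidden pairs, or $0$ if there are none.

**Remark 2.4.** The definition can be read as follows. An agent that accepts regret $K$ can measure about $Kx$ arms of gap $x$ to accuracy $x$. A fraction $(\delta/x)^\beta$ of them are within $\delta$ of optimal. Condition (2) says that budget $W$ suffices to lower all of these by $\delta$. Condition (3) says that the total decrease is either below the standard error $x\sqrt{Kx}$ or could have been caused by the smaller budget $U$. For $\beta\ge1$ the best scale is $x=1$, so

$$H(K,U,W)=\min\Big\{1,\ (W/K)^{\frac1{\beta+p}},\ \big((U+\sqrt K)/K\big)^{\frac1{\beta+1}}\Big\}.$$

## 3 Algorithms and Regret Analysis

The input is a *target*, meaning a nondecreasing function $f:[0,T]\to[R_0,T]$. We set $f(U)=f(T)$ for $U>T$. The value $f(U)$ is the regret that the agent accepts once it has evidence that the budget is at least $U$. Let $L=12\log T$ and $w_j=\sqrt L\,2^{-j}$. During a run of consecutive pulls of one arm, $\mathrm{UCB}_n$ denotes the average of the first $n$ rewards of that run plus $\sqrt{L/n}$.

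> **Algorithm 1: Audited Threshold Policy**
>
> 1. Set $b=\lceil f(0)\rceil$. Run Tournament$(b)$, doubling $b$ after each failure, until it returns a value $\theta$.
> 2. For $i=1,2,\dots$, select a new arm and pull it until $\mathrm{UCB}_n<\theta-(i/T)^{1/(1+\gamma)}$.
>
> Play stops at time $T$.

> **Algorithm 2: Tournament$(b)$**
>
> *Stage 0.* Select a set $\mathcal A_0$ of $b$ new arms. Pull each once, and call its reward $X_0(a)$. All arms start *unspoiled*. Set $\theta_{-1}=0$ and $J=\lceil\log_2(T/b)\rceil$.
>
> For $j=0,\dots,J$:
>
> 1. Let $\theta_j$ be the maximum of $\theta_{j-1}$ and the values $X_j(a)-w_j$ over unspoiled $a\in\mathcal A_j$.
> 2. Put each unspoiled $a\in\mathcal A_j$ with $X_j(a)\ge\theta_j-2w_j$ into $\mathcal A_{j+1}$, independently with probability $2^{-\gamma}$.
> 3. *Stage $j+1$.* Give every unspoiled $a\in\mathcal A_j$ a run of $4^{j+1}$ pulls. If $\mathrm{UCB}_n<X_j(a)-2w_j$ after any pull, end the run and mark $a$ *spoiled*. Otherwise let $X_{j+1}(a)$ be the average reward of the run.
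> 4. *Audit $j$.* For $a\in\mathcal A_j$, let $Y_j(a)=3w_j$ if $a$ is spoiled, and $Y_j(a)=X_j(a)-X_{j+1}(a)$ otherwise. Compute
> $$U_j=\frac{1}{5w_j^{1-p}}\Big[\sum_{a\in\mathcal A_j}Y_j(a)-2w_j\sqrt{|\mathcal A_j|}\Big]_+ .$$
> If $f(U_j)>b$, stop and report failure.
>
> Return $\theta_J$.

The tournament builds on successive elimination [4], and the last step of Algorithm 1 adapts the threshold rule of [6, 7]. The new component is the audit. Arms that have just been eliminated are measured once more, so the audited set is fixed before either measurement and there is no selection bias. When $\beta<1$, the survivors are thinned at random, so the adversary cannot predict which arms will be examined closely.

**Theorem 3.1.** For every target $f$, the policy $\pi$ of Algorithm 1 satisfies, for all $W\in[0,T]$,

$$M^\pi(W)=\tilde O\Big(f(W)+T\sup_{U\le W}H(f(U),U,W)\Big).$$

The hidden factors depend only on $\beta$ and $\kappa$.

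*Proof sketch.* Each $U_j$ is a lower confidence bound on $W$, so $b$ never exceeds $2f(W)$. Suppose that $\theta_j$ falls well below $\mu^*$. Then every near-optimal arm that passed the thinning has rotted, so some earlier stage contained a large aggregate decrease. This decrease was within the budget and passed its audit, which gives (2) and (3). Appendix A.3 contains the full proof. ∎

The following corollaries are proved in Appendix A.5. The first shows that $\mu^*$ is not needed when the budget is known.

**Corollary 3.2.** The constant target $f\equiv R^*(W)$ gives $M^\pi(W)=\tilde O(R^*(W))$.

**Slow Rotting ($V_T$).** For $B\in[R_0,T]$, let $v=\min\{V_T,\sqrt B\}$ and define

$$\Phi_B(V_T)=B+R^*(V_T)+T\left(\frac{v^{1-2\gamma/3}}{B^{1-\gamma/3}}\right)^{\frac1{\beta+1}},\qquad P_T=T^{\frac{2\beta+2}{2\beta+3+\gamma}}.$$

**Corollary 3.3.** Let $p=1$. The target $f=\max\{B,R^*\}$ gives regret $\tilde O(\Phi_B(V_T))$ for all $V_T$. With $B=P_T$, the regret is $\tilde O(R^*(V_T)+P_T)$.

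For example, when $\beta=1$, one policy attains $R^*(V_T)$ for every $V_T\ge T^{2/5}$.

**Abrupt Rotting ($S_T$).** A few large decreases can imitate many small ones, so the audit says less about $S_T$ than about $V_T$. It still suffices when near-optimal arms are abundant.

**Corollary 3.4.** Let $p=0$ and $\beta\le1/2$. The target $f=\max\{P_T,R^*\}$ gives regret $\tilde O(R^*(W)+P_T)$ for all $W$.

## 4 Regret Lower Bounds

The hidden gap constrains every policy.

**Theorem 4.1.** For any policy $\pi$, any $0\le U\le W\le T$, and any $K\ge\max\{1,M^\pi(U)\}$,

$$M^\pi(W)=\tilde\Omega\big(R_0+T\,H(K,U,W)\big).$$

The hidden factors depend only on $\beta$ and $\kappa$. The bound holds even if the noise is known to be standard Gaussian.

The proof is in Appendix A.4. Together, the two theorems give our main result. In its statement, targets and policies are sequences indexed by $T$.

**Theorem 4.2 (Achievable Profiles).** Let $\beta>0$ and $p\in\{0,1\}$.

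(i) A target $f$ admits a policy with $M^\pi(W)=\tilde O(f(W))$ for all $W$ if and only if

$$T\,H(f(U),U,W)=\tilde O(f(W))\qquad\text{for all }0\le U\le W\le T.$$

(ii) For any policy $\pi$, Algorithm 1 with target $\max\{M^\pi,R_0\}$ has regret $\tilde O(M^\pi(W))$ at every budget $W$.

*Proof.* Sufficiency in (i) is Theorem 3.1. For necessity, apply Theorem 4.1 with $K$ a polylogarithmic multiple of $f(U)$, and then Lemma A.1(i). For (ii), apply Theorem 4.1 with $K=f(U)$. It shows that each term in the bound of Theorem 3.1 is $\tilde O(M^\pi(W))$. ∎

**Corollary 4.3.** Every policy $\pi$ satisfies the following.

(i) $M^\pi(W)=\tilde\Omega(R^*(W))$ for all $W$.

(ii) If $p=1$ and $B=\max\{M^\pi(0),R_0\}$, then $M^\pi(V_T)=\tilde\Omega(\Phi_B(V_T))$ for all $V_T$.

(iii) There is no constant $\epsilon>0$ for which $M^\pi(W)=\tilde O(R^*(W)+P_TT^{-\epsilon})$ holds for all $W$.

Thus every profile under slow rotting lies above one of the attainable curves $\Phi_B$. For instance, let $\beta=1$. A policy with stationary regret $\tilde O(\sqrt T)$ suffers $\tilde\Omega(T^{7/8})$ at $V_T=T^{1/4}$, although $R^*(T^{1/4})=T^{3/4}$.

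**Corollary 4.4.** Let $p=0$ and $\beta>1/2$. Suppose that $M^\pi(T^\alpha)=\tilde O(R^*(T^\alpha))$ for some $\alpha\in[0,1)$. Then for $0<\epsilon\le(1-\alpha)/(2\bar\beta+2)$,

$$M^\pi(T^{\alpha+\epsilon})=\tilde\Omega\big(T^{c_\beta\epsilon}R^*(T^{\alpha+\epsilon})\big),\qquad c_\beta=\min\{\beta,1/\beta\}-\frac1{\bar\beta+1}>0.$$

Consequently, no policy has regret $\tilde O(R^*(W)+T^{1-\epsilon'})$ for all $W$, for any constant $\epsilon'>0$.

## 5 Conclusion

The known rates for rotting bandits with infinitely many arms remain attainable when the agent is given the budget but not the optimal mean. When it is given neither, the achievable profiles are those that dominate their own hidden gap. Slow rotting then permits adaptation to all sufficiently large budgets. Abrupt rotting permits this only when $\beta\le1/2$.

## A Appendix

Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and $\kappa$, and may change from line to line. We assume that $T$ exceeds such a constant.

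### A.1 Limitations & Discussion

We assume that $\beta$ is known and that means remain in $[0,1]$. We have not optimized the logarithmic factors.

The adversary of Theorem 4.1 observes rewards, as in [13]. We do not determine the achievable profiles for an adversary that cannot. A polynomial cost remains in that case, as the following example with $\beta=1$ shows.

Suppose that a policy has regret at most $K\ge1$ for the stationary uniform reservoir on $[0,1/2]$. It then selects at most $4K$ arms in expectation. Let $\delta=(200K)^{-1/3}$, and mark the arms with gap at most $\delta$. At most $8K\delta$ marked arms are selected in expectation.

In a second environment, marked arms start $\delta$ higher and lose $\delta$ after their first pull. Even when the marks and final means are revealed, the Kullback–Leibler divergence is at most $8K\delta\cdot\delta^2/2=1/50$. By Markov's and Pinsker's inequalities, with probability at least $4/5$ the policy selects at most $80K\delta$ marked arms in the second environment. On that event, budget $80K\delta^2$ suffices and the regret is at least $\delta(T-80K\delta)$. For $K=\tilde\Theta(\sqrt T)$, this gives regret $\tilde\Omega(T^{5/6})$ at a budget where $R^*=\tilde O(T^{13/18})$.

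### A.2 Properties of the Hidden Gap

**Lemma A.1.**

(i) $H$ is nonincreasing in $K$. If $0<\delta\le x\le1$ satisfies (2) and (3) with the right sides multiplied by $D\ge1$, then $\delta\le D^{1/\beta}H(K,U,W)$. In particular, $H(DK,U,W)\ge D^{-1/\beta}H(K,U,W)$.

(ii) $H(K,U,W)\le\min\{1,(W/K)^{1/(\bar\beta+p)}\}$, with equality when $U=W$.

(iii) If $K\ge K_W$, then $TH(K,U,W)\le K_W$. If $K\le K_W$, then $TH(K,W,W)\ge K_W$.

*Proof.* (i) Monotonicity follows on dividing (2) and (3) by $K$. Replacing $\delta$ by $D^{-1/\beta}\delta$ divides both left sides by at least $D$.

(ii) For $x\in[\delta,1]$ we have $x^{1-\beta}\ge\delta^\gamma$, so (2) implies $K\delta^{\bar\beta+p}\le W$. For equality, take $x=1$ if $\beta\ge1$ and $x=\delta$ otherwise. When $U=W$, (2) implies (3).

(iii) Apply (ii) and the identity $(W/K_W)^{1/(\bar\beta+p)}=K_W/T\le1$ for $W>0$. For $W=0$, both $H$ and $K_W$ vanish. ∎

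### A.3 Proof of Theorem 3.1: Regret Upper Bound

Fix $W$, and set

$$F=f(W)+T\sup_{U\le W}H(f(U),U,W),\qquad z=L^AF/T,$$

where the constant $A\ge3$ is chosen in Lemma A.3. Lemma A.1(iii) gives $F\ge R^*(W)$. Write $g\lesssim h$ for $g\le CL^Ch$, with $C$ independent of $A$. We show that the expected regret is $\lesssim Tz$. We may assume $z\le1$. Let $k\ge0$ be the integer with $z\le2^{-k}<2z$.

**Notation.** Within a tournament, let $m_j(a)$ be the average true mean of $a$ over its run in stage $j$. Let $\xi_j(a)$ be $4^{-j}$ times the sum of the noise in that run, or $0$ if there is no run. Then $X_j=m_j+\xi_j$ whenever $X_j$ is defined, and $m_0=\mu_1$. For $a\in\mathcal A_j$, put

$$e_j(a)=Y_j(a)-\xi_j(a)+\xi_{j+1}(a).$$

Let $V(a)$ be the total rotting of arm $a$. For both values of $p$ and all $y>0$,

$$\sum_a\min\{V(a),y\}\le y^{1-p}W.\tag{4}$$

Give each arm of $\mathcal A_0$ independent coins numbered $1,2,\dots$, each with success probability $2^{-\gamma}$. Coin $j$ is revealed when $\mathcal A_j$ is formed. Let $\mathcal G_j\supseteq\mathcal A_j$ be the set of arms whose first $j$ coins succeed.

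**The good event.** Let $E$ be the event that (E1) holds and that (E2)–(E4) hold in every tournament, for all $0\le j\le J$ and $0\le i<j$ for which the quantities are defined.

- **(E1)** For every interval $I\subseteq[T]$, $\ |\sum_{t\in I}\eta_t|\le\sqrt{L|I|}$.
- **(E2)** $|\sum_{a\in\mathcal A_j}(\xi_j(a)-\xi_{j+1}(a))|\le2w_j\sqrt{|\mathcal A_j|}$.
- **(E3)** At least $b2^{-j\bar\beta}/(2\kappa)-L$ arms of $\mathcal G_j$ have $\Delta\le2^{-j}$. At most $2\kappa b2^{-j\gamma}(12w_j)^\beta+L$ arms of $\mathcal G_j$ have $\Delta\le12w_j$.
- **(E4)** With $\phi_{ij}(a)$ denoting $e_i(a)$ clipped to $[0,2^{-j}]$,
$$\sum_{a\in\mathcal A_i\cap\mathcal G_j}\phi_{ij}(a)\le4\cdot2^{-(j-i)\gamma}\sum_{a\in\mathcal A_i}\phi_{ij}(a)+2^{-j}L.$$

Lemma A.9 gives (E1). It also gives (E2): the set $\mathcal A_j$ is fixed before stage $j$, so the noise has predictable weights, whose squares sum to at most $2\cdot4^{-j}|\mathcal A_j|$. Lemma A.10 gives (E3). For (E4), condition on the history through stage $i+1$ and apply Lemma A.10 to the unrevealed coins $i+2,\dots,j$, using $2^\gamma\le2$.

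There are at most $L$ tournaments, each with at most $L$ stages. Hence $\mathbb P(E^c)=O(T^{-2})$, and $E^c$ contributes $O(1)$ to the expected regret. From now on we work on $E$. There $|\xi_j(a)|\le w_j$, and therefore $\theta_j\le\mu^*$.

**Lemma A.2.** At audit $j$, every $a\in\mathcal A_j$ satisfies $0\le e_j(a)\le5\min\{w_j,V(a)\}$. If $a$ is spoiled, then $e_j(a)\ge w_j$. If it is not, then $e_j(a)=m_j(a)-m_{j+1}(a)$. Moreover,

$$U_j\le W,\qquad\sum_{a\in\mathcal A_j}e_j(a)\le5w_j^{1-p}U_j+4w_j\sqrt{|\mathcal A_j|}.\tag{5}$$

*Proof.* If $a$ is unspoiled, then $e_j=m_j-m_{j+1}\in[0,V(a)]$. The arm passed its last test, so $Y_j\le2w_j+w_{j+1}$, and thus $e_j\le4w_j$.

If $a$ is spoiled, then $e_j\in[w_j,5w_j]$. Suppose it was spoiled in stage $i+1\le j+1$. By (E1), its average true mean in that run was below $X_i(a)-2w_i\le\mu_1(a)-w_i$. Thus $V(a)\ge w_j$.

By (4), $\sum_ae_j(a)\le5w_j^{1-p}W$. Both claims in (5) now follow from (E2) and the definition of $U_j$. ∎

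A failure implies $b<f(W)$. Hence every tournament has $R_0\le b\le2F$. It follows that $k<J$ and

$$b2^{-j\bar\beta}\ge R_0(L^AR_0/T)^{\bar\beta}\ge L^A\qquad(j\le k).\tag{6}$$

**Lemma A.3.** If $A$ is a large enough constant, then whenever $\theta_j$ is computed with $j\le k$,

$$\theta_j\ge\mu^*-3w_j\qquad\text{and}\qquad|\mathcal A_j|\lesssim b2^{-j\bar\beta}.$$

*Proof.* We use induction on $j$. Assume that $\theta_i\ge\mu^*-3w_i$ for all $i<j$. If $1\le i\le j$ and $a\in\mathcal A_i$, then

$$\mu_1(a)\ge X_{i-1}(a)-w_{i-1}\ge\theta_{i-1}-3w_{i-1}\ge\mu^*-12w_i.$$

So (E3) and (6) give $|\mathcal A_i|\lesssim b2^{-i\bar\beta}$ for $1\le i\le j$. The same bound is trivial for $i=0$.

Put $y=2^{-j}$ and $\Gamma=\{a\in\mathcal G_j:\Delta(a)\le y\}$. By (E3) and (6), $|\Gamma|\ge by^{\bar\beta}/(4\kappa)$. Suppose that $\theta_j<\mu^*-3w_j$. We claim that every $a\in\Gamma$ satisfies

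$$\sum_{i<j:\ a\in\mathcal A_i}\min\{e_i(a),y\}\ge y.\tag{7}$$

Suppose that (7) fails for some $a\in\Gamma$. We show for $i=0,\dots,j$ that $a$ lies in $\mathcal A_i$, is unspoiled after stage $i$, and has

$$m_i(a)=\mu_1(a)-\sum_{l<i}e_l(a)\ge\mu^*-2y\ge\mu^*-w_i.$$

This holds for $i=0$. If it holds for some $i<j$, then $X_i(a)\ge\mu^*-2w_i\ge\theta_i-2w_i$. Since $a\in\mathcal G_j$, we get $a\in\mathcal A_{i+1}$. Also $e_i(a)<y<w_i$, so by Lemma A.2 the arm stays unspoiled and $m_{i+1}=m_i-e_i$. At $i=j$ we obtain $\theta_j\ge X_j(a)-w_j\ge\mu^*-3w_j$, a contradiction. This proves (7).

For $j=0$, (7) is already impossible because $\Gamma\ne\emptyset$. For $j\ge1$, sum (7) over $\Gamma$ and apply (E4):

$$\frac{by^{\bar\beta+1}}{4\kappa}\le4\sum_{i<j}2^{-(j-i)\gamma}\sum_{a\in\mathcal A_i}\min\{e_i(a),y\}+yL^2.$$

By (6), the last term is at most half of the left side. So for some $i<j$, with $x=2^{-i}$,

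$$bx^\gamma y^{\beta+1}\lesssim\sum_{a\in\mathcal A_i}\min\{e_i(a),y\}\lesssim\min\Big\{y^{1-p}W,\ \ x^{1-p}U_i+x\sqrt{bx^{\bar\beta}}\Big\}.$$

The second step uses Lemma A.2, (4) and the bound on $|\mathcal A_i|$.

If $\beta\le1$, these are (2) and (3) for the pair $(y,x)$ and the parameters $(b,U_i,W)$, up to a factor $CL^C$. If $\beta>1$, then $\gamma=0$ and the same holds for the pair $(y,1)$. Audit $i$ was passed, so $f(U_i)\le b$. Lemma A.1(i) now gives

$$y\lesssim H(b,U_i,W)\le H(f(U_i),U_i,W)\le F/T.$$

For large $A$, this contradicts $y\ge L^AF/T$. ∎

**Lemma A.4.** The total regret of all tournaments is $\lesssim Tz$.

*Proof.* Stages $0$ and $1$ cost at most $5b$. Consider stage $j+1$ with $j\ge1$, and put $i=\min\{j,k\}$. By Lemma A.3 and the monotonicity of $\theta_j$, we have $\theta_{j-1}\ge\mu^*-6w_i$. An arm pulled in this stage lies in $\mathcal A_j$ and passed its last test in stage $j$. Therefore

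$$X_j(a)\ge X_{j-1}(a)-5w_j\ge\theta_{j-1}-9w_j.$$

Its stopping threshold $X_j(a)-2w_j$ is thus at least $\mu^*-17w_i$.

If the arm is pulled $n$ times, it passed the tests after its first $n-1$ pulls. By (E1), its regret is at most

$$17nw_i+2\sqrt{nL}+1\le18nw_i+L/w_i+1\lesssim n2^{-i}+2^i.$$

There are at most $|\mathcal A_i|\lesssim b2^{-i}$ such arms. If $j\le k$, then $n\le4^{i+1}$ and the stage costs $\lesssim b$. If $j>k$, the values of $n$ sum to at most $T$, and the stage costs $\lesssim T2^{-k}+b$. Both bounds are $\lesssim Tz$, and there are at most $L^2$ stages in all. ∎

**Lemma A.5.** Step 2 of Algorithm 1 contributes $\lesssim Tz$ to the expected regret.

*Proof.* Since $k<J$, the returned value satisfies $\mu^*-6\sqrt L\,z\le\theta\le\mu^*$. Let $N=\lceil Tz^{1+\gamma}\rceil$. As $z\ge T^{-1/2}$, we have $N\le2Tz^{1+\gamma}$. The margin $(i/T)^{1/(1+\gamma)}$ is therefore at most $4z$ for $i\le2N$, and at least $z$ for $i>N$.

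Note that $Tz^{\bar\beta+1}\ge L^A$. By Lemma A.10, except with probability $e^{-L}$, at least $cTz^{\bar\beta+1}$ of the arms $N+1,\dots,2N$ have $\Delta\le z/2$. By (E1), such an arm is abandoned only if $V(a)>z/2$. By (4), abandoning all of them requires $Tz^{\bar\beta+p+1}\le CW$. This is impossible, because $Tz\ge L^AR^*(W)$. So at most $2N$ arms are used.

Let one of them be pulled $n$ times with regret $G$, and put $g=\max\{\Delta,z\}$. As in Lemma A.4,

$$G\le10\sqrt L\,nz+2\sqrt{nL}+1.$$

Means only decrease, so $n\Delta\le G$. Hence

$$2\sqrt{nL}\le ng/2+2L/g\le G/2+nz/2+2L/g,$$

which gives $G\lesssim nz+1/g$. Splitting $[z,1]$ into dyadic intervals and using Assumption 2.1 gives $\mathbb E[1/g]\lesssim z^{-\gamma}$. Summing over the $2N$ arms yields $\lesssim Tz+Nz^{-\gamma}\lesssim Tz$. ∎

Since $Tz=L^AF$, Lemmas A.4 and A.5 prove Theorem 3.1.

### A.4 Proof of Theorem 4.1: Regret Lower Bound

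We prove the bound $\tilde\Omega(R_0)$ at the end. Given that bound, it suffices to show $M^\pi(W)=\tilde\Omega(T\delta_0)$ for each $(K,U,W)$-hidden pair $(\delta_0,x_0)$ with $\delta_0\ge1/T$. All $o(1)$ terms below are uniform in the policy and the parameters. Set

$$x=\frac{x_0}{L^2},\qquad\delta=\frac{\delta_0}{L^{2+7/\min\{\beta,1\}}},\qquad n=\lfloor x_0^{-2}\rfloor,$$

$$\zeta=\delta/x,\qquad q=\delta^\beta,\qquad s=x^\beta,\qquad\lambda=q/s.$$

Then $\zeta,\lambda\le L^{-7}$, $\ 1\le n\le T^2$, and $L^{-4}/2\le nx^2\le L^{-4}$. Condition (2) gives

$$Kx\lambda\delta^p\le W/L^7.\tag{8}$$

According to which term on the right of (3) is larger, we are in one of two cases:

$$\text{Case I: }\ Kx(\lambda\zeta)^2\le4/L^7,\qquad\qquad\text{Case II: }\ Kx\lambda\zeta x^p\le2U/L^7.$$

**Two reservoirs.** Say that an arm has *depth* $u$ if its mean is $1/2-u$. Let $\tau$ be the measure on $[0,\delta]$ with $\tau([0,y])=y^\beta$, and let $\tau'$ be its translate to $[-\delta,0]$. Let $\mathsf e_x$ be the unit mass at $x$. Define

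$$\sigma=(\tau'-\tau)+\zeta(\tau'-q\,\mathsf e_x).$$

This signed measure has total mass zero. For every smooth $g$,

$$\Big|\int g\,d\sigma\Big|\le(q\delta+2x\zeta q)\sup_{[-\delta,x]}|g'|=3q\delta\sup_{[-\delta,x]}|g'|.\tag{9}$$

The next lemma uses the duality between moment matching and polynomial approximation, as in [8].

**Lemma A.6.** Let $d=\lceil L\rceil$. There is a signed measure $\nu$ on $I=[x/d^2,x]$ with total variation at most $CL^2\zeta q$, such that $\int g\,d\nu=\int g\,d\sigma$ for all polynomials $g$ of degree at most $d$.

*Proof.* Let $g$ be such a polynomial with $|g|\le1$ on $I$. The affine map from $I$ onto $[-1,1]$ sends $I'=[-x/d^2,x]$ to points of modulus at most $1+8/d^2\le\cosh(4/d)$. By Lemma A.11, $|g|\le\cosh4$ on $I'$, and hence $|g'|\le Cd^2/x$ on $I'$. Since $[-\delta,x]\subseteq I'$, (9) gives $|\int g\,d\sigma|\le Cd^2\zeta q$. Extend this functional to $C(I)$ by the Hahn–Banach theorem, and apply the Riesz representation theorem. ∎

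In Case II, take this $\nu$, with Jordan decomposition $\nu^+-\nu^-$. In Case I, take $\nu=0$. Define

$$\mathcal C_0=\tau+s\,\mathsf e_x+\nu^+,\qquad\mathcal C_1=(1+\zeta)\tau'+(s-\zeta q)\,\mathsf e_x+\nu^-.$$

Arms from the three summands are called *top*, *sink* and *mask* arms, respectively. Together they are the *core* arms. Since $\mathcal C_1-\mathcal C_0=\sigma-\nu$, the two measures have the same mass, which is at most $2s=o(1)$.

The depth distribution of environment $i\in\{0,1\}$ consists of $\mathcal C_i$, the density $\beta y^{\beta-1}/2$ on $(\delta,1/2)$, and an atom at $1/2$ carrying the remaining mass. Thus $\mu^*=1/2$ in environment $0$, and $\mu^*=1/2+\delta$ in environment $1$.

Both reservoirs satisfy Assumption 2.1. For $y<\mu^*$, the top arms and the density together give $\{\Delta\le y\}$ a probability between $(y/2)^\beta/2$ and $3y^\beta$. The sink adds at most $y^\beta$. So do the mask arms, whose depths exceed $\delta$ and whose mass is at most $q$. For $y\ge\mu^*$, the probability is $1\le(2y)^\beta$.

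**Two adversaries.** Call the first $n$ pulls of a core arm *early*. For such an arm and $k\le n$, let $Z_k$ be the sum of $1/2-r$ over its first $k$ rewards $r$. The likelihood of depth $u$ is proportional to

$$\ell_k(u)=\exp(uZ_k-ku^2/2).$$

The adversaries act only immediately after the $n$-th pull of a core arm.

- In both environments, a mask arm is moved to depth $x$.
- In environment $1$, a top arm at depth $u-\delta$ is moved to depth $u$ with probability
$$\chi=\min\Big\{1,\frac{\ell_n(u)}{(1+\zeta)\ell_n(u-\delta)}\Big\},$$
and to depth $x$ otherwise.

No move increases a mean. We first analyze these adversaries without a budget, and write $\mathbb P_0,\mathbb P_1$ for the resulting laws.

Generate $T$ arms and their first $n$ rewards in advance. Call the first $k$ rewards of a core arm *typical* if $|Z_k|\le L\sqrt k$. Let $\mathcal T$ be the event that this holds for all core arms and all $k\le n$. Given the initial depth, $Z_k$ is Gaussian with variance $k$ and mean of modulus at most $kx\le\sqrt k$. Hence $\mathbb P_i(\mathcal T^c)\le2T^3e^{-(L-1)^2/2}$, which decays faster than every power of $T$.

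For typical rewards, $nx^2\le L^{-4}$ gives

$$\tfrac12\le\ell_k(u)\le2\quad\text{and}\quad|(\log\ell_k)'(u)|\le2L\sqrt k\qquad(u\in[-x,x]),\tag{10}$$

$$|\ell_k(u)|\le e^2\qquad(u\in\mathbb C,\ |u|\le Lx).\tag{11}$$

In particular, $|\log\ell_n(u)-\log\ell_n(u-\delta)|\le2\zeta/L\le\log(1+\zeta)$ for $u\in[0,\delta]$. So for typical rewards,

$$\chi\,(1+\zeta)\,\ell_n(u-\delta)=\ell_n(u)\qquad\text{and}\qquad1-\chi\le2\zeta.\tag{12}$$

Consider an *observer* who sees everything that the policy sees. The observer also knows which arms are core arms, and learns the final depth of each core arm after its $n$-th pull. Let $N=\lceil20K/x\rceil$. Let $t^\circ$ be the time of the $N$-th early pull, or $T$ if there is none. This is a stopping time for the observer.

**Lemma A.7.** In each environment, the following hold up to time $t^\circ$ with probability $1-o(1)$.

(i) Top and mask arms receive at most $\min\{N,T\}/2$ early pulls.

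(ii) The budget spent is at most $U$ in environment $0$, and at most $W$ in environment $1$.

*Proof.* Condition on the observer's information just before an early pull of an arm with $k$ previous rewards. The law of that arm's type and depth is proportional to $\ell_k\,d\mathcal C_i$. If those rewards are typical, then by (10) the arm is a top arm with probability at most $C\lambda$. It is a mask arm with probability at most $CL^2\lambda\zeta\le C\lambda$. There are at most $\min\{N,T\}$ early pulls up to $t^\circ$, so Markov's inequality gives (i).

At most $N/n\le42L^4Kx$ arms receive their $n$-th early pull by $t^\circ$. A mask arm costs at most $x^p$. By (12) and $\zeta x^p\le\delta^p$, a top arm with typical rewards in environment $1$ has expected cost at most

$$\delta^p+2\zeta(2x)^p\le5\delta^p.$$

So in environment $1$, the expected spending on $\mathcal T$ is at most $CL^6Kx\lambda\delta^p$, which is at most $CW/L$ by (8). In environment $0$, the spending is zero in Case I. In Case II its expectation on $\mathcal T$ is at most $CL^6Kx\lambda\zeta x^p\le CU/L$. Markov's inequality gives (ii). ∎

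**Lemma A.8.** Every event $\mathcal E$ determined by the observer's information at time $t^\circ$ satisfies $\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-o(1)$.

*Proof.* The arms evolve independently, and non-core arms have the same law in both environments. So the observer's likelihood ratio is a product $\prod_a\Lambda_a$ over the core arms.

Suppose that $a$ has received $k$ early pulls, and put $D_k=\int\ell_k\,d(\sigma-\nu)$. If $k<n$, then

$$\Lambda_a=1+\frac{D_k}{\int\ell_k\,d\mathcal C_0}.$$

Now let $k=n$, with typical rewards. If the final depth is in $[0,\delta]$, then $\Lambda_a=1$ by (12). The final depth $x$ has weight $s\ell_n(x)+\int\ell_n\,d\nu^+$ in environment $0$. By (12), its weight in environment $1$ is

$$(s-\zeta q)\ell_n(x)+\int\ell_n\,d\nu^-+\int\ell_n\,d\big((1+\zeta)\tau'-\tau\big).$$

The difference of these two weights is $D_n$. In all cases, (10) gives $|\Lambda_a-1|\le2|D_k|/s$ on $\mathcal T$.

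In Case I, (9) and (10) give $|D_k|\le12L\sqrt k\,q\delta$. The values of $k$ sum to at most $N$, so on $\mathcal T$,

$$\sum_a(\Lambda_a-1)^2\le CL^2\lambda^2\delta^2N\le CL^2Kx(\lambda\zeta)^2=o(1).$$

In Case II, (11) and Cauchy's estimates show that $\ell_k$ is within $CL^{-d}$ of its degree-$d$ Taylor polynomial on $[-x,x]$. The measure $\sigma-\nu$ annihilates that polynomial and has total variation at most $Cq$. So on $\mathcal T$,

$$\sum_a(\Lambda_a-1)^2\le CTL^{-2d}=o(1).$$

For arbitrary rewards, $\Lambda_a\le1$ if a final depth in $[0,\delta]$ has been revealed. Otherwise,

$$\Lambda_a\le\frac{\int\ell_k\,d\mathcal C_1}{s\,\ell_k(x)}\le C\exp\big(2x\max_{l\le n}|Z_l|\big).$$

The right side has fourth moment at most $Cn$, as one sees by bounding the maximum of the exponentials by their sum. By the Cauchy–Schwarz inequality, $\mathcal T^c$ therefore contributes $o(1)$, and

$$\mathbb E_0\sum_a(\Lambda_a-1)^2=o(1).$$

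Under $\mathbb P_0$, each $\Lambda_a$ is a martingale in time, starting at $1$. At most one of them changes in each round, so the martingales $\Lambda_a-1$ are orthogonal. Hence $\mathbb E_0\big(\sum_a(\Lambda_a-1)\big)^2=o(1)$ as well.

Since $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/2$, we have $\prod_a\Lambda_a\ge1-o(1)$ with $\mathbb P_0$-probability $1-o(1)$. The lemma follows from $\mathbb P_1(\mathcal E)=\mathbb E_0[\mathbf 1_{\mathcal E}\prod_a\Lambda_a]$. ∎

**The bound $\tilde\Omega(T\delta_0)$.** Impose the budgets $U$ and $W$ by stopping each adversary just before it would exceed its own. On the event of Lemma A.7, this changes nothing up to time $t^\circ$. Let $\mathcal E$ be the event that there are fewer than $N$ early pulls in $T$ rounds.

In environment $0$, suppose that $\mathcal E$ fails and the event of Lemma A.7 holds. Then sink arms receive at least $N/2$ pulls, so the regret is at least $xN/2\ge10K$. Since $M^\pi(U)\le K$, Markov's inequality gives $\mathbb P_0(\mathcal E)\ge9/10-o(1)$. By Lemma A.8, $\mathbb P_1(\mathcal E)\ge9/10-o(1)$.

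In environment $1$, suppose that both $\mathcal E$ and the event of Lemma A.7 hold. Then $t^\circ=T$, and at least $T/2$ pulls are not early pulls of top arms. Each of these has mean at most $1/2=\mu^*-\delta$. Therefore $M^\pi(W)\ge\delta T/3=\tilde\Omega(T\delta_0)$.

**The bound $\tilde\Omega(R_0)$.** Take environment $0$ with $x_0=\delta_0=T^{-1/2}$, $\nu=0$ and $N=T$. It is stationary, and $n=t^\circ=T$. The proof of Lemma A.7(i) used neither (2) nor (3). So with probability $1-o(1)$, at least $T/2$ pulls have gap at least $\delta$. This gives $M^\pi(0)=\tilde\Omega(\sqrt T)$.

The bound $\Omega(T^{\beta/(\beta+1)})$ is due to [14], and we include a short argument. Let $M=M^\pi(0)$. Since $\mathbb E\Delta\ge c$, the policy selects at most $CM$ arms in expectation in a stationary environment. It therefore finds an arm with $\Delta\le y$ with probability at most $CMy^\beta$. Choosing $y=(2CM)^{-1/\beta}$ gives $M\ge Ty/2$, that is, $M\ge cT^{\beta/(\beta+1)}$.

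Since $M^\pi(W)\ge M^\pi(0)$, Theorem 4.1 follows.

### A.5 Proofs of the Corollaries

**Corollaries 3.2 and 4.3(i).** The first follows from Theorem 3.1 and Lemma A.1(iii). For the second, let $K=\max\{1,M^\pi(W)\}$. Theorem 4.1 gives $M^\pi(W)=\tilde\Omega(R_0+K)$, which suffices if $K\ge K_W$. Otherwise apply Theorem 4.1 with $U=W$, together with Lemma A.1(iii).

**The curves $\Phi_B$ (Corollaries 3.3 and 4.3(ii)).** Let $p=1$, and let $Th$ denote the last term of $\Phi_B(V_T)$. A pair is $(B,0,V_T)$-hidden exactly when

$$\delta^{\beta+1}\le\min\{V_Tx^{\beta-1}/B,\ x^{\beta+1/2}/\sqrt B\}.$$

For $V_T>0$, the right side is maximized over $x\in(0,1]$ at $x=1$ if $\beta\ge1$, and at $x=(v^2/B)^{1/3}$ if $\beta<1$. The maximum is $h^{\beta+1}$. The constraint $h\le x$ holds unless $\beta<1$ and $V_T<1/B$, in which case $Th\le T/B\le B$. Hence, including the trivial case $V_T=0$,

$$TH(B,0,V_T)\le Th\le TH(B,0,V_T)+B.\tag{13}$$

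Theorem 4.1 with $U=0$, Corollary 4.3(i) and (13) prove Corollary 4.3(ii).

For the upper bound, let $f=\max\{B,R^*\}$ and $K=f(U)$, and let $(\delta,x)$ be $(K,U,W)$-hidden. For either value of $p$, (3) implies at least one of

$$\text{(a) }\ Kx^{1-\beta}\delta^{\beta+1}\le2Ux^{1-p},\qquad\qquad\text{(b) }\ Kx^{1-\beta}\delta^{\beta+1}\le2\sqrt{Kx^3}.$$

Let $p=1$. Under (a), we have $K\delta^{\bar\beta+1}\le2U$ and $K\ge K_U$, so $T\delta\le2K_U\le2R^*(W)$. Under (b), Lemma A.1(i) gives $\delta\le CH(B,0,W)$. Theorem 3.1 and (13) yield regret $\tilde O(\Phi_B)$.

**The additive term $P_T$ (Corollaries 3.3 and 3.4).** Take $B=P_T$ above. By Theorem 3.1, it suffices to show $T\delta=O(K_W)$.

Under (a) with $p=1$, this was just shown. Under (a) with $p=0$ and $\beta\le1/2$, multiplying (a) by (2) gives

$$K^2\delta^2(x/\delta)^{1-2\beta}\le2UW.$$

Since $K^2\ge UT$ and $x\ge\delta$, we obtain $\delta^2\le2W/T$.

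Under (b), we have $\delta\le(4x^{2\beta+1}/K)^{1/(2\beta+2)}$. Then (2) gives

$$\frac W{\delta^{\bar\beta+p+1}}\ge Kx^{1-\beta}\delta^{-1-\gamma}\ge c\,K^{\frac{2\beta+3+\gamma}{2\beta+2}}\;x^{\,1-\beta-\frac{(1+\gamma)(2\beta+1)}{2\beta+2}}.$$

The exponent of $x$ is negative when $\beta\ge1$, and equals $-3\beta/(2\beta+2)$ when $\beta<1$. Since $x\le1$ and $K\ge P_T$, the right side is at least $cT$. So $T\delta=O(K_W)$.

**Corollary 4.3(iii).** Suppose that such a bound holds. Decreasing $\epsilon$ if necessary, assume that $B=P_TT^{-\epsilon}\ge R_0$. Then $M^\pi(0)=\tilde O(B)$. Put $\delta=B^{-1/(2\beta+2)}$ and $W=B\delta^{\beta+p}$. The pair $(\delta,1)$ is $(B,0,W)$-hidden, so Theorem 4.1 and Lemma A.1(i) give $M^\pi(W)=\tilde\Omega(T\delta)$. On the other hand,

$$\frac B{T\delta}\le\frac{B}{T\delta^{1+\gamma}}=\frac W{T\delta^{\bar\beta+p+1}}=\Big(\frac B{P_T}\Big)^{\frac{2\beta+3+\gamma}{2\beta+2}}\le T^{-\epsilon}.$$

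Thus $T\delta$ exceeds both $B$ and $K_W$ by a power of $T$, a contradiction.

**Corollary 4.4.** Put $U=T^\alpha$, $r=T^\epsilon$ and $\delta_*=(U/T)^{1/(\bar\beta+1)}$. Let $K=T\delta_*=R^*(U)$. Then $K\delta_*^{\bar\beta}=U$ and $r^2\delta_*\le1$. Choose

$$(\delta,x)=\begin{cases}(r^{1/\beta}\delta_*,\ 1)&\text{if }\beta\ge1,\\ (r^\beta\delta_*,\ r^{1+\beta}\delta_*)&\text{if }\beta<1.\end{cases}$$

In both cases $Kx^{1-\beta}\delta^\beta=rU$ and $r\delta\le x\le1$, so the pair is $(K,U,rU)$-hidden. Theorem 4.1 and Lemma A.1(i) give

$$M^\pi(rU)=\tilde\Omega\big(r^{\min\{\beta,1/\beta\}}K\big),\qquad\text{whereas}\qquad R^*(rU)=r^{1/(\bar\beta+1)}K.$$

For the last claim, choose $\alpha<1$ large enough that $R^*(T^\alpha)\ge T^{1-\epsilon'}$. ∎

### A.6 Lemmas for Concentration and Polynomial Inequalities

**Lemma A.9.** If the weights $c_t$ are predictable and $\sum_tc_t^2\le S$ almost surely, then $\mathbb P(|\sum_tc_t\eta_t|>y)\le2e^{-y^2/(2S)}$.

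*Proof.* Apply Markov's inequality to the supermartingale $\exp\big(\vartheta\sum_t c_t\eta_t-\vartheta^2\sum_t c_t^2/2\big)$ with $\vartheta=\pm y/S$. ∎

**Lemma A.10.** Let $S$ be a sum of independent $[0,1]$-valued random variables. Each of the events $\{S>2\mathbb ES+L\}$ and $\{S<\mathbb ES/2-L\}$ has probability at most $e^{-L}$.

*Proof.* Apply Markov's inequality with $\mathbb Ee^{\pm S}\le\exp\big((e^{\pm1}-1)\mathbb ES\big)$. ∎

**Lemma A.11 (Markov's and Chebyshev's polynomial inequalities; see [3]).** Let $g$ be a real polynomial of degree at most $d$ with $|g|\le1$ on $[-1,1]$. Then $|g'|\le d^2$ on $[-1,1]$, and $|g(y)|\le\cosh(d\operatorname{arccosh}|y|)$ for all real $y$ with $|y|\ge1$.
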